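\documentclass[reqno]{amsart}
\usepackage{mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title[A feedback proof of the Kalman rank condition]
{A feedback proof of the Kalman rank condition for time invariant
linear systems on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Time scale; controllability; Kalman rank condition; feedback;
relative degree}

\begin{abstract}
We give a short proof of the Kalman controllability criterion for the time
invariant system $x^\Delta=Ax+Bu$, $x\in\mathbb{R}^n$, on an arbitrary time
scale. If $[t_0,t_f)$ contains $N\geq1$ points of the time scale and
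$r=\min\{n,N\}$, then the system is controllable on $[t_0,t_f]$ exactly when
$[B\ AB\ \cdots\ A^{r-1}B]$ has rank $n$. For $N\geq n$ this is the usual
condition, and an example shows that the usual condition is not sufficient
in general when $N<n$. The proof uses one feedback law to turn a linear
function of the state into an iterated integral of the constant $1$. It needs
no transition matrix, Gramian, Laplace transform, or regressivity assumption.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to give an elementary proof of the Kalman
controllability rank condition on time scales. This is the central result in
the linear systems theory of Davis, Gravagne, Jackson, and Marks
\cite[Theorem~2.7]{DGJM}. Their argument expands the matrix exponential in
powers of $A$, orthonormalizes the coefficient functions, solves a triangular
moment problem, and appeals to the commutativity of a generalized
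convolution. We replace these steps by a single observation. If some input
affects a scalar quantity $cx$, then feedback can make a delta derivative of
$cx$ equal to $1$, and $cx$ is then found by integration. The little time
scale calculus that we need is in the first chapter of \cite{BP}.

Our standing assumptions and notation are these:
\begin{itemize}
\item $\mathbb{T}$ is any time scale, $t_0<t_f$ are points of $\mathbb{T}$,
  and all intervals are intersected with $\mathbb{T}$;
\item $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$ are
  constant;
\item $N\in\{1,2,\dots,\infty\}$ is the number of points in $[t_0,t_f)$, and
  $r:=\min\{n,N\}$.
\end{itemize}
Unlike \cite{DGJM}, we do not ask that the system be regressive, that
$\mathbb{T}$ be unbounded above, or that the graininess be bounded. The number
$N$ does not appear in \cite[Theorem~2.7]{DGJM}, but it cannot be ignored: as
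printed, that theorem can fail when $N<n$ (Example~\ref{ex}).
Theorem~\ref{kalman} below gives the printed conclusion whenever $N\geq n$,
and gives the correct necessary and sufficient condition on all remaining
intervals.

What we offer is the proof, and we claim no priority for the criterion. It
goes back to Kalman \cite{K} in the classical setting. Bartosiewicz and
Paw\l uszewicz \cite{BaPa} established it on time scales, without
regressivity, for closed intervals with at least $n+1$ points. Bohner and
Wintz \cite{BW} later treated the time invariant theory along the classical
Gramian route.\footnote{We have not had the full texts of these two papers
at hand. Our description of \cite{BaPa} follows the accounts in
\cite[Theorem~4.6]{Ba} and \cite[Theorem~4.3]{PT}, and our description of the
method of \cite{BW} is from memory.}
For $\mathbb{T}=\mathbb{R}$ there are also recent geometric proofs, one of
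them through the Chow--Rashevskii theorem \cite{BGSZ}. Our feedback law is
borrowed: it is the scalar case of the decoupling feedback of Falb and
Wolovich \cite{FW}, familiar from the theory of relative degree
\cite[Chapter~4]{I}. We do not know of an earlier proof of the rank condition
that uses it in this way.

\section{Controllability}

\subsection{Forward Solutions}
We begin with the property to be characterized. An output equation has no
bearing on it, so none is written.

\begin{definition}\label{def}
The system
\begin{equation}\label{sys}
  x^\Delta(t)=Ax(t)+Bu(t),\quad x(t_0)=x_0,
\end{equation}
is \emph{controllable on $[t_0,t_f]$} if for all $x_0,x_f\in\mathbb{R}^n$ some
rd-continuous input $u$ yields $x(t_f)=x_f$. Its \emph{reachable space}
$\mathscr{R}$ is the set of final states $x(t_f)$ obtained from $x_0=0$.
\end{definition}

For rd-continuous $g$ and $t\in[t_0,t_f]$, put
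\[
  (Jg)(t):=\int_{t_0}^t g(s)\,\Delta s,\qquad h_j:=J^j1,\quad j=0,1,2,\dots.
\]
Thus the $h_j$ are the usual Taylor monomials based at $t_0$. Since the
integral is monotone, each $h_j$ is nonnegative and nondecreasing, and
\begin{equation}\label{bound}
  \|(J^jg)(t)\|\leq h_j(t)\,\|g\|_\infty,
\end{equation}
where $\|g\|_\infty$ is the supremum of $\|g\|$ on $[t_0,t_f]$.

The next two lemmas are standard; compare \cite{BG} for the factorial bound
and \cite{D} for the series. We prove them so that nothing is left to a
citation.

\begin{lemma}\label{monomials}
For every integer $j\geq1$,
\begin{itemize}
\item[(a)] $h_j(t)\leq(t-t_0)^j/j!$ on $[t_0,t_f]$;
\item[(b)] $h_j(t_f)>0$ if $j\leq N$;
\item[(c)] $h_j(t_f)=0$ if $j>N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $p(t)=t-t_0$. The product rule gives
$(p^j)^\Delta=\sum_{i=0}^{j-1}p^i(p^\sigma)^{j-1-i}\geq jp^{j-1}$. Hence
$J(p^{j-1})\leq p^j/j$, and (a) follows by induction.

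(b) Choose any points $t_0=s_0<s_1<\dots<s_j=t_f$ of $\mathbb{T}$. Then
\[
  h_{i+1}(s_{i+1})\geq\int_{s_i}^{s_{i+1}}h_i(s)\,\Delta s
  \geq(s_{i+1}-s_i)\,h_i(s_i),\quad 0\leq i<j,
\]
so that $h_j(t_f)\geq\prod_{i<j}(s_{i+1}-s_i)>0$.

(c) Here $[t_0,t_f]$ consists of finitely many points $s_0<\dots<s_N$, and
\[
  h_{j}(s_i)=\sum_{\ell<i}(s_{\ell+1}-s_\ell)\,h_{j-1}(s_\ell)
  \quad\text{for all }j\geq1.
\]
Induction on $j$ shows that $h_j(s_i)=0$ whenever $i<j$. Take $i=N$.
\end{proof}

\begin{lemma}\label{picard}
Let $M\in\mathbb{R}^{n\times n}$ be arbitrary and let $f$ be rd-continuous.
The problem $x^\Delta=Mx+f$, $x(t_0)=x_0$, has exactly one solution on
$[t_0,t_f]$, namely the continuous function
\begin{equation}\label{series}
  x=\sum_{j=0}^\infty M^jJ^j(x_0+Jf).
\end{equation}
\end{lemma}

\begin{proof}
In integral form the problem reads $x=x_0+Jf+MJx$. By \eqref{bound} and
Lemma~\ref{monomials}(a), the series converges uniformly, and termwise
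integration shows that its sum satisfies this equation. The difference $d$ of
two solutions satisfies $d=MJd=\dots=M^jJ^jd$, which tends to $0$ by the same
estimates.
\end{proof}

\subsection{Rank Condition}
We can now prove the main result.

\begin{theorem}[Kalman Rank Condition]\label{kalman}
Let $r=\min\{n,N\}$, where $N$ is the number of points in $[t_0,t_f)$, and let
\[
  K:=\begin{bmatrix}B&AB&\cdots&A^{r-1}B\end{bmatrix}.
\]
Then $\mathscr{R}=\im K$, and \eqref{sys} is controllable on $[t_0,t_f]$ if
and only if $\rank K=n$. In particular, if $N\geq n$, then controllability on
$[t_0,t_f]$ is equivalent to
\[
  \rank\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}=n.
\]
\end{theorem}

\begin{proof}
By linearity, $\mathscr{R}$ is a subspace, and the final states attainable
from any given $x_0$ form a translate of it. So controllability means
$\mathscr{R}=\mathbb{R}^n$, and we need only prove that $\mathscr{R}=\im K$.

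When $x_0=0$, formula \eqref{series} gives
$x(t_f)=\sum_{j\geq0}A^jB\,(J^{j+1}u)(t_f)$. Any terms with $j\geq N$ vanish by
\eqref{bound} and Lemma~\ref{monomials}(c). The others lie in $\im K$, by
definition if $j<n$ and by the Cayley--Hamilton theorem if $j\geq n$. Hence
$\mathscr{R}\subseteq\im K$.

Suppose the inclusion is strict. Then some row vector $c$ annihilates
$\mathscr{R}$ while $cK\neq0$. Let $k\in\{1,\dots,r\}$ be least with
$cA^{k-1}B\neq0$, and choose $w\in\mathbb{R}^m$ with $cA^{k-1}Bw=1$. Starting
from $x_0=0$, apply the feedback
\begin{equation}\label{feedback}
  u=w\,(1-cA^kx).
\end{equation}
That is, let $x$ be the solution of $x^\Delta=(A-BwcA^k)x+Bw$, $x(t_0)=0$,
given by Lemma~\ref{picard}, and define $u$ by \eqref{feedback}. This $u$,
extended by its endpoint values outside $[t_0,t_f]$, is a continuous input
whose response is $x$. By the choice of $k$ and $w$,
\begin{align*}
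  (cA^{j-1}x)^\Delta&=cA^jx,\quad 1\leq j<k,\\
  (cA^{k-1}x)^\Delta&=cA^kx+(1-cA^kx)=1.
\end{align*}
Since $x(t_0)=0$, integrating $k$ times gives $cx=J^k1=h_k$. As $k\leq N$,
Lemma~\ref{monomials}(b) yields $cx(t_f)>0$. This is impossible, because
$x(t_f)\in\mathscr{R}$.
\end{proof}

It is instructive to set this beside the classical proof (see \cite{R}). Both
use the existence of solutions, the Cayley--Hamilton theorem, and an
annihilating vector $c$. On a time scale, the classical route then takes three
further steps. It represents $x(t_f)$ by variation of constants. It uses the
Gramian, or an equivalent integral of squares, to deduce that
$c\,e_A(t_f,\sigma(s))B=0$ for $s\in[t_0,t_f)$. Finally, it differentiates this
identity $n-1$ times in $s$. The last step is delicate. It requires the
equation for $e_A$ in its second argument, a way around the fact that $\sigma$
need not be differentiable or even continuous, and a record of the points lost
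with each derivative. In the proof above, \eqref{feedback} and
Lemma~\ref{monomials}(b) take the place of all three steps, and neither
distinguishes dense points from scattered ones.

We also have no use for the moment problem and convolution of
\cite[Lemma~2.6 and Theorem~2.7]{DGJM}, or for the eigenvalues and Putzer
matrices that enter the equivalent conditions of \cite{BaPa}. Other methods
do yield by-products that we do not pursue: the Gramian gives a formula for a
steering input, and piecewise constant inputs are known to suffice when
$N\geq n$ \cite[proof of Theorem~4.6]{Ba}.

\begin{remark}
The target $x_f$ in \cite[Definition~2.1]{DGJM} may also be read as fixed in
advance, with only $x_0$ arbitrary. For the regressive systems considered
there, Theorem~\ref{kalman} covers this reading too. Indeed, the zero-input
map $E\colon x_0\mapsto x(t_f)$ of a regressive system is invertible
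\cite[Chapter~5]{BP}, so $x_f-Ex_0\in\mathscr{R}$ for all $x_0$ if and only if
$\mathscr{R}=\mathbb{R}^n$.
\end{remark}

We close with an example that shows the feedback at work and explains why $N$
must appear in the statement.

\begin{example}\label{ex}
Take $t_0=0$ and the matrices of \cite[Example~2.8]{DGJM},
\[
  A=\begin{bmatrix}-\frac{8}{45}&\frac{1}{30}\\[2pt]
                   -\frac{1}{45}&-\frac{1}{10}\end{bmatrix},\qquad
  B=\begin{bmatrix}2\\1\end{bmatrix}.
\]
For $c=\begin{bmatrix}1&-2\end{bmatrix}$ we find $cB=0$, $cAB=-\frac1{30}$, and
$cA^2=\begin{bmatrix}\frac1{54}&-\frac1{36}\end{bmatrix}$. In particular,
$\begin{bmatrix}B&AB\end{bmatrix}$ has rank $2$. Here $k=2$ and $w=-30$, so
\eqref{feedback} becomes
\[
  u=-30+\tfrac59x_1-\tfrac56x_2.
\]
Starting from the origin, this input produces $x_1-2x_2=h_2$ on every time
scale. On $\mathbb{R}$ we have $h_2(t)=t^2/2$, and the state leaves the line
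spanned by $B$ at once. On $\mathbb{Z}$ we have $h_2(t)=t(t-1)/2$, and it
leaves at $t=2$.

On $\mathbb{Z}$ no input can do this sooner, since $x(1)=Bu(0)$. So the system
is not controllable on $[0,1]$. Yet it satisfies the usual rank condition, and
it is regressive because $\det(I+A)=\frac{20}{27}$. Thus
\cite[Theorem~2.7]{DGJM} needs the correction for short intervals that
Theorem~\ref{kalman} supplies.
\end{example}

\end{document}
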